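\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,hyperref}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\esp}{\textsc{ESP-DAG}}
\newcommand{\sbp}{\textsc{SB-ESBP-DAG}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\probdef}[3]{\begin{center}
\begin{tabular}{|l p{0.78\textwidth}|}\hline
\multicolumn{2}{|l|}{#1}\\ \hline
\textbf{Input:} & #2\\ \textbf{Question:} & #3\\ \hline
\end{tabular}\end{center}}

\begin{document}
\title{On the Complexity of Energy-Saving Partition of\\ DAG Tasks of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Chen, and Yang showed that the tasks of a directed path can be assigned to $k$ heterogeneous machines with minimum energy in polynomial time. We determine how far this extends to DAGs given with a tree decomposition of width~$t$. For every fixed $k\geq 3$ and outdegree bound $d\geq 2$, the problem can be solved in time $B^t$ times a polynomial, where $B=k\sum_{j\leq d/2}\binom{k-1}{j}$, and no smaller base is possible under the Strong Exponential Time Hypothesis (SETH). Without a degree bound, the optimal base is $k2^{k-1}$. These lower bounds hold even if all transfer costs are equal. Next, under the Exponential Time Hypothesis, with $k$ in the input and general costs, we rule out every constant-factor approximation in time $2^{o(kt)}$ times a polynomial. Finally, for two machines of which one has limited capacity, we show that the optimal base under SETH is~$4$.
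\end{abstract}

\section{Introduction}
Liu, Chen, and Yang~\cite{LCY} introduced a model for running dependent tasks on heterogeneous machines. Its distinctive rule is that the output of a task is paid for once per receiving machine, however many tasks use it there. They proved that minimizing the energy is NP-hard for three or more machines, and they solved directed paths by a dynamic program with $k$ states per task. For allocation problems that charge each arc separately, such a program extends to graphs of bounded treewidth with the same $k$ states. We show that, under standard hypotheses, the once-per-machine rule makes this impossible, and we find the exact price of the rule.

We write $[k]=\{1,\dots,k\}$ for the set of machines, $N^+(v)$ for the set of outneighbors of a task~$v$, and $\ind{\cdot}$ for the indicator of a statement. Running $v$ on machine $i$ costs $p(v,i)$, and sending its output to one other machine costs $q(v)$. All costs are nonnegative rationals. The \emph{energy} of an assignment $f:V(G)\to[k]$ is
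\[
\sum_{v\in V(G)}\Bigl(p(v,f(v))+q(v)\cdot\bigl|f(N^+(v))\setminus\{f(v)\}\bigr|\Bigr).
\]
We call the summand for $v$ the energy of~$v$. The two problems of~\cite{LCY} are as follows.

\probdef{\textsc{Energy-Saving Partition of DAG} (\esp)}
{A DAG $G$, cost functions $p$ and $q$ for $k$ machines, and a number $r$.}
{Does some assignment have energy at most $r$?}

\probdef{\textsc{Size Bounded Energy-Saving Bipartition of DAG} (\sbp)}
{An instance of \esp{} with $k=2$, and an integer $\ell$.}
{Does some assignment with at most $\ell$ tasks on machine $1$ have energy at most $r$?}

Tree and path decompositions of a DAG are those of its underlying undirected graph; see~\cite{book}. An instance $I$ comes with a decomposition, whose width is denoted by~$t$, and $|I|$ is the length of the whole input. Let
\[
B(k,d)=k\sum_{j=0}^{\lfloor d/2\rfloor}\binom{k-1}{j}.
\]
Thus $B(k,2)=B(k,3)=k^2$, and $B(k,d)=k2^{k-1}$ for $d\geq 2k-2$.

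\paragraph{Our Main Contributions}
For all $k\geq3$ and $d\geq2$, SETH rules out time $(B(k,d)-\varepsilon)^t|I|^{O(1)}$ for \esp{} on DAGs of outdegree at most~$d$ (Theorem~\ref{thm-seth}). A dynamic program attains the base $B(k,d)$ (Theorem~\ref{thm-alg}). For three machines, for example, the optimal base is $9$ for outdegree two or three, and $12$ for any larger bound.

Approximation does not remove the product $kt$ from the exponent. When $k$ is part of the input, ratio $\rho$ can be reached in time $(k2^{\lceil k/\rho\rceil})^{t+1}|I|^{O(1)}$ for every positive integer~$\rho$. Under the Exponential Time Hypothesis (ETH), every fixed ratio $\rho$ requires an exponent $\Omega(kt/\rho^4)$ (Theorem~\ref{thm-apx}). These bounds match in $k$ and $t$, though not in~$\rho$.

For \sbp{}, the optimal base under SETH is $4=B(2,2)$ (Theorem~\ref{thm-sb}). So the formula extends to two machines once the size bound is present.

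We also answer both questions left open in~\cite{LCY}. With a constant function~$q$, \esp{} is NP-hard for every $k\geq3$ (Corollary~\ref{cor}), and so is \sbp{} (Theorem~\ref{thm-w1}).

\section{Related Works}
If every arc between different machines is charged separately, we obtain a classical module allocation problem, solvable in time $k^{t+1}|I|^{O(1)}$~\cite{BB,FB}. SETH lower bounds for such dynamic programs originate with Lokshtanov, Marx, and Saurabh~\cite{LMS}, whose scheme of passing groups of variables through layers we follow. The closest result is due to Esmer, Focke, Marx, and Rz\k{a}\.zewski~\cite{EFMR}. It includes the optimality of base $k$ for \textsc{Multiway Cut} with $k\geq3$ terminals. Through the reduction in~\cite{LCY}, this excludes time $(k-\varepsilon)^t|I|^{O(1)}$ for \esp{}, and we know of no stronger earlier bound in terms of treewidth. The idea of expressing constraints by cut gadgets with three or more terminals comes from~\cite{DJPSY,EFMR}. Claim~\ref{cl-gadget} is a self-contained version of it.

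In hypergraph partitioning, the once-per-machine rule is called the connectivity metric. Papp, Anegg, and Yzelman~\cite{PAY} studied it on DAGs under balance constraints. Their hardness reduction selects edges that cover few vertices, and our short proof of Theorem~\ref{thm-w1} uses the same idea. They also merge constantly many balance constraints into one, which we do for a one-sided bound in Theorem~\ref{thm-sb}. For bisection of ordinary graphs of bounded treewidth, see~\cite{HKS}. Lampis~\cite{Lampis} proved a lower bound with a product in the exponent, namely degree times treewidth, for the exact solution of \textsc{Minimum Stable Cut}.

Theorem~\ref{thm-apx} creates a gap from ETH in the manner of distributed PCPs~\cite{ARW,KLM}. Its test combines the arithmetization of~\cite{AW} with a divisibility check as in~\cite{GGPR}. Decoding a cheap cover into short lists goes back to~\cite{LY}. The grouping of machines in our approximation algorithm is borrowed from algorithms for \textsc{Set Cover}~\cite{CKW}.

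\section{Problems to Establish Our Results}
\probdef{$w$-\textsc{SAT}}
{A CNF formula $\varphi$ with $n$ variables and at most $w$ literals per clause.}
{Is $\varphi$ satisfiable?}

We assume that $\varphi$ has at least one clause and no empty clause. SETH~\cite{IP} states that there is no $\delta>0$ such that $w$-\textsc{SAT} can be solved in time $2^{(1-\delta)n}n^{O(1)}$ for every fixed~$w$. By the sparsification lemma~\cite{IPZ}, ETH is equivalent to the following statement: for some $\eta>0$, no algorithm decides $3$-\textsc{SAT} on formulas with at most $n$ variables and at most $n$ clauses in time $O(2^{\eta n})$.

We also use \textsc{Clique}, which asks whether a graph has $\kappa$ pairwise adjacent vertices. It is NP-hard, and W[1]-hard with parameter~$\kappa$~\cite{book}.

\section{Energy-Saving Partition of DAG}
We begin with exact algorithms. A task in a separator can convey more than its own machine, because its outneighbors on the two sides save energy by using the same set of machines. The following reduction uses all of this information.

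\begin{theorem}\label{thm-seth}
Let $k\geq3$, $d\geq2$, and $0<\varepsilon<1$. Unless SETH fails, \esp{} with $k$ machines and outdegree at most $d$ cannot be solved in time $(B(k,d)-\varepsilon)^t|I|^{O(1)}$. This holds even if the decomposition is a path decomposition, $q\equiv1$, and $p$ takes values in $\{0,1\}$.
\end{theorem}

\begin{proof}
Until the end of Claim~\ref{cl-gadget} we also allow $k=2$, for use in Section~\ref{sec-sb}. Let $B=B(k,d)$ and $h=\lfloor d/2\rfloor$. A \emph{state} is a pair $(i,A)$ with $i\in[k]$, $A\subseteq[k]\setminus\{i\}$, and $|A|\leq h$. There are $B$ states.

Let $g$ be a positive multiple of $B$, and let $\C$ be the set of words of $g$ states in which all states occur equally often. This is the largest of at most $(g+1)^B$ frequency classes, so $B^g/(g+1)^B\leq|\C|\leq B^g$. Put $b=\lfloor\log_2|\C|\rfloor$. Since $b/g\to\log_2B$, there is a $\delta>0$, depending only on $B$ and $\varepsilon$, such that
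\begin{equation}\label{eq-rate}
(B-\varepsilon)^g\leq2^{(1-\delta)b}\qquad\text{for all sufficiently large }g.
\end{equation}
The sum of $|A|$ over the states of a word is the same for all words in $\C$. Call it~$\sigma$.

Let $\varphi$ be an instance of $w$-\textsc{SAT}. Split its variables into $\gamma=\lceil n/b\rceil$ groups of at most $b$ variables. A word in $\C$ \emph{encodes} the truth assignment of a group given by the last binary digits of its lexicographic rank. Every truth assignment of a group is encoded by some word. The \emph{type} of a clause is the set of groups that it meets. Let $J_1,\dots,J_m\subseteq[\gamma]$ be the types that occur, so that $m\leq(\gamma+1)^w$.

A \emph{wire} consists of a task $v$, its \emph{center}, and $2h$ private outneighbors of~$v$, of which $h$ are \emph{left ends} and $h$ are \emph{right ends}. These tasks have $p=0$ and $q=1$. Under an assignment $f$, let $A$ and $A'$ be the sets of machines other than $f(v)$ used by the left and right ends, respectively. The wire has \emph{left state} $(f(v),A)$, \emph{right state} $(f(v),A')$, and energy $|A\cup A'|$.

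For each $c\in[m]$ and $j\in[\gamma]$, create $g$ wires. Let $Z_{c,j}$, $Y_{c,j}$, and $Y'_{c,j}$ be their sets of centers, left ends, and right ends. Their left states form a word $L_{c,j}$, and their right states form a word $R_{c,j}$. Consider the following \emph{conditions}.
\begin{enumerate}
\item[(C1)] For each $c$ and $j$: $L_{c,j}\in\C$.
\item[(C2)] For each $c\geq2$ and $j$: $R_{c-1,j}=L_{c,j}$.
\item[(C3)] For each $c$: the words $L_{c,j}$ with $j\in J_c$ lie in $\C$ and encode truth values that satisfy all clauses of type $J_c$.
\end{enumerate}
The \emph{scope} of a condition consists of the centers and ends that define the words it mentions. Let $r_0=m\gamma\sigma$.

\begin{claim}\label{cl-wire}
The formula $\varphi$ is satisfiable if and only if some assignment of the wires meets all conditions and has energy at most $r_0$. In that case, one can take $L_{c,j}=R_{c,j}$ for all $c$ and~$j$.
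\end{claim}

\begin{proof}
$(\Rightarrow)$ For each group $j$, choose a word encoding its part of a satisfying assignment, and use it for all $L_{c,j}$ and $R_{c,j}$. To realize $(i,A)$ on both sides of a wire, put one left end and one right end on each machine of $A$, and all other tasks of the wire on machine~$i$. All conditions hold, and the energy is $r_0$.

$(\Leftarrow)$ By (C1), the wires created for $(c,j)$ have total energy at least $\sigma$. Hence equality holds for every $(c,j)$, and $A'\subseteq A$ in every wire. For $c\geq2$, both $L_{c-1,j}$ and $R_{c-1,j}=L_{c,j}$ lie in $\C$. Their sets therefore have the same total size, so the inclusions between them are equalities. It follows that $L_{c,j}$ does not depend on~$c$. By (C3), these words encode a satisfying assignment.
\end{proof}

For $c\in[m+1]$ and $j\in[\gamma]$, define the bag
\[
\bigcup_{j'\leq j}Z_{c,j'}\ \cup\ \bigcup_{j'\geq j}Z_{c-1,j'}\ \cup\ Y_{c,j}\ \cup\ Y'_{c-1,j}\ \cup\ \bigcup_{j'\in J_c}(Z_{c,j'}\cup Y_{c,j'}),
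\]
where undefined sets are empty. Order the bags lexicographically by $(c,j)$. Every task occurs in consecutive bags, and every arc and every scope lies within a bag. Each bag has at most $g(\gamma+\alpha)$ tasks, where $\alpha=(w+2)(h+1)$. It remains to enforce the conditions.

\begin{claim}\label{cl-gadget}
Let $x_1,\dots,x_\mu$ be tasks and let $a\in[k]^\mu$. Suppose that $k\geq3$, or that $k=2$ and $a=(1,\dots,1)$. In time $\mu^{O(1)}$ one can construct an integer $K$ and a gadget with the following properties. The gadget consists of at most $k(k-1)$ new sinks and some new sources, all with $q=1$ and $p\in\{0,1\}$. Each source has one or two outneighbors among these sinks and $x_1,\dots,x_\mu$. For every assignment $f$ of $x_1,\dots,x_\mu$, the minimum total energy of the new tasks is
\[
K-\ind{f(x_e)=a_e\text{ for all }e\in[\mu]}.
\]
\end{claim}

\begin{proof}
The new sinks have $p=0$. We use two kinds of sources, each of which can be placed optimally on its own. A source with $p=0$ and outneighbors $x,y$ has minimum energy $\ind{f(x)\neq f(y)}$. We call it a \emph{link}. A source with the single outneighbor $x$, and with $p=1$ on machine $i$ and $p=0$ elsewhere, has minimum energy $\ind{f(x)=i}$. Copies of such sources add any integer-valued function of $f(x)$, up to a constant. We call such a function a \emph{unary term}.

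For $k=2$, take one sink $z$, and write $\beta=\ind{f(z)=1}$ and $\xi_e=\ind{f(x_e)=1}$. A link between $z$ and $x_e$, together with the unary terms $\beta-\xi_e$, contributes $2\beta(1-\xi_e)$. Add these for all $e$, and add the term $-\beta$. The minimum over $\beta$ is $-1$ if all $\xi_e=1$, and $0$ otherwise.

For $k\geq3$, take a sink $z_{ij}$ for each ordered pair of distinct machines. Suppose for now that $f(z_{ij})\in\{i,j\}$, and write $\beta_{ij}=\ind{f(z_{ij})=i}$. For distinct $i,j,l$, a link between $z_{ij}$ and $z_{il}$ contributes $1-\beta_{ij}\beta_{il}$. Two such links and the unary terms $\beta_{ij}+\beta_{il}$ contribute $2+\ind{\beta_{ij}\neq\beta_{il}}$. The same construction with complemented bits gives $2+\ind{\beta_{ij}\neq\beta_{lj}}$. These \emph{equality pieces} connect all ordered pairs: one passes from $(i,j)$ to $(i',j')$ through $(i,l)$ and $(i',l)$, where $l\notin\{i,i'\}$.

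The \emph{main piece} links each $x_e$ to the $k-1$ sinks $z_{a_ej}$ with $j\neq a_e$. Let $\chi_e=\ind{f(x_e)\neq a_e}$. If all bits $\beta_{ij}$ have a common value $\beta$, the links at $x_e$ contribute
\[
(k-1)(1-\beta)-\chi_e+k\beta\chi_e.
\]
Add the unary terms $\chi_e+(k-1)\beta_{12}$ for each $e$, and add $-\beta_{12}$ once. Up to a constant, the main piece then contributes $\beta(k\sum_e\chi_e-1)$. The minimum over $\beta$ is $-1$ if all $\chi_e=0$, and $0$ otherwise.

To force a common value $\beta$, repeat every equality piece more often than the largest possible energy of the main piece. To force $f(z_{ij})\in\{i,j\}$, add a unary penalty on the other machines that exceeds the largest possible energy of all pieces together. All multiplicities can be taken polynomial in~$\mu$.
\end{proof}

Now let $k\geq3$, and fix a constant $g$ satisfying~\eqref{eq-rate}. For every condition and every assignment $a$ of its scope that meets it, attach $r_0+1$ copies of the gadget for~$a$. Let $K^*$ be the sum of the constants of all gadgets, let $\nu$ be the number of conditions, and put $r_1=r_0+K^*-\nu(r_0+1)$. If an assignment of the wires has energy $E$ and violates $\nu'$ conditions, then its best extension has energy
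\begin{equation}\label{eq-ext}
r_1+(E-r_0)+\nu'(r_0+1).
\end{equation}
This is at most $r_1$ exactly when $\nu'=0$ and $E\leq r_0$. By Claim~\ref{cl-wire}, the instance with budget $r_1$ is equivalent to~$\varphi$.

The digraph is acyclic and has outdegree at most $2h\leq d$. For fixed $w$, it is constructed in polynomial time. To add a gadget to the path decomposition, repeat one of the original bags containing its scope. Put the sinks of the gadget into all the new copies, and one of its sources into each copy. The resulting width satisfies $t\leq g(\gamma+\alpha)+k^2$. By~\eqref{eq-rate},
\begin{equation}\label{eq-time}
(B-\varepsilon)^t=O\bigl(2^{(1-\delta)n+(\alpha+1)b}\bigr).
\end{equation}
Here $\alpha$ and $b$ are constants, and $\delta$ does not depend on~$w$. An algorithm as in the theorem would therefore refute SETH.
\end{proof}

For $w=3$ and $d=2$, the reduction answers the first question of~\cite{LCY}.

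\begin{corollary}\label{cor}
For every $k\geq3$, \esp{} is NP-hard even if $q\equiv1$, $p$ takes values in $\{0,1\}$, and the outdegree is at most two.
\end{corollary}

The gadgets above consume much energy even when all conditions hold, so they do not create a large multiplicative gap. For approximation we use a different construction. It distributes a proof of satisfiability among constantly many tasks, each of which stores $\Omega(k)$ bits in the set of machines receiving its output.

\begin{theorem}\label{thm-apx}
Assume ETH. There is a constant $\delta>0$ such that, for every integer $\rho\geq1$ and every function $F$, no algorithm approximates the minimum energy of \esp{} within a factor $\rho$ in time
\[
F(t)\cdot2^{\delta kt/\rho^4}\cdot(2^k|I|)^{O(1)},
\]
where $k$ is part of the input. This holds even if the decomposition is a path decomposition and every task is either a source or a sink with two inneighbors.
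\end{theorem}

\begin{proof}
Let $\varphi$ be an instance of $3$-\textsc{SAT} with at most $n$ variables and at most $n$ clauses. Put $Q=32\rho$ and $\tau=4hQ^2$, where the positive integer $h$ is a constant chosen at the end. Throughout, $n$ is sufficiently large in terms of $h$ and~$\rho$. Let $b=\lceil2\log_2n\rceil$, and let $\F$ be the field with $2^b\geq n^2$ elements.

\begin{claim}\label{cl-test}
In polynomial time one can construct tests $T_z$, $z\in\F$, on strings $\pi\in\{0,1\}^{4n}$, each of which applies a polynomial-time predicate to at most $4b^2$ parities of bits of~$\pi$. If $\varphi$ is satisfiable, some string passes all tests. Otherwise, every string passes at most $3n$ tests.
\end{claim}

\begin{proof}
Repeating literals and clauses if needed, arrange the clauses in an array with $m=\lceil n/b\rceil$ rows and $b$ columns, with three literals in each entry. Fix distinct $\xi_1,\dots,\xi_m\in\F$ and a basis $\theta_1,\dots,\theta_b$ of $\F$ over $\F_2$. For a truth assignment $x$, let $P_{c,l}$ be the polynomial of degree less than $m$ whose value at $\xi_i$ is $1$ if literal $l$ of clause $(i,c)$ is false, and $0$ otherwise. Put
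\[
H=\sum_{c\in[b]}\theta_cP_{c,1}P_{c,2}P_{c,3},\qquad Z(X)=\prod_{i\in[m]}(X-\xi_i).
\]
By the independence of the $\theta_c$, we have $H(\xi_i)=0$ exactly when $x$ satisfies all clauses in row~$i$. So $x$ satisfies $\varphi$ if and only if $H=ZR$ for a polynomial $R$ of degree less than $2m$.

Read $\pi$ as $x$ followed by the coefficients of $R$, ignoring any further bits. This takes at most $n+2mb\leq4n$ bits. The test $T_z$ checks that $H(z)=Z(z)R(z)$. It needs the $3b+1$ field elements $P_{c,l}(z)$ and $R(z)$, each bit of which is an affine function of $\pi$ over $\F_2$. If $\varphi$ is unsatisfiable, then $H-ZR$ is a nonzero polynomial of degree less than $3m\leq3n$.
\end{proof}

\begin{claim}\label{cl-game}
In time $2^{O(n/h)}$ one can construct disjoint vertex sets $U$ and $W$ with $|U|=\tau$ and $|W|=|\F|$, pairwise disjoint sets of values $\Sigma_v$ for $v\in U\cup W$ of total size at most $2^{5n/h}$, and a compatibility relation between $\Sigma_u$ and $\Sigma_z$ for each $(u,z)\in U\times W$, such that the following hold.
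\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, one can choose a value for every vertex so that all pairs in $U\times W$ receive compatible values.
\item[(ii)] If $\varphi$ is unsatisfiable, then for any $h$ values belonging to distinct vertices of $U$, at most $3n$ vertices of $W$ have a value compatible with all of them.
\end{enumerate}
\end{claim}

\begin{proof}
Index $U$ by $\tau$ distinct nonzero field elements, and $W$ by all field elements. Let $\lambda=\lceil4n/(hb)\rceil$. After padding, regard $\pi$ as a tuple $(\pi_1,\dots,\pi_h)$ of vectors in $\F^\lambda$. Every $\F_2$-linear form on $\F^\lambda$ can be written as $a\mapsto\operatorname{Tr}(y\cdot a)$, where $\operatorname{Tr}$ is the trace to $\F_2$. Hence every parity read by $T_z$ has the form $\sum_j\operatorname{Tr}(y_j\cdot\pi_j)$. Let $M_z$ be the matrix whose at most $4b^2h$ rows are all these vectors $y_j$. Then $T_z(\pi)=T'_z(M_z\pi_1,\dots,M_z\pi_h)$ for a polynomial-time predicate $T'_z$.

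Let $\Sigma_u$ be a copy of $\F^\lambda$, and let $\Sigma_z$ be a copy of the set of tuples $\beta=(\beta_1,\dots,\beta_h)$ accepted by $T'_z$. We have $|\Sigma_u|\leq2^{4n/h+b}$ and $|\Sigma_z|\leq2^{4b^3h^2}$, which gives the bounds on size and time. Declare $a\in\Sigma_u$ and $\beta\in\Sigma_z$ compatible if
\[
M_za=\sum_{j\in[h]}u^{j-1}\beta_j.
\]
For (i), take a string $\pi$ passing all tests. Give $u$ the value $\sum_ju^{j-1}\pi_j$, and give $z$ the value $(M_z\pi_1,\dots,M_z\pi_h)$.

For (ii), let values $a_u$ be given at $h$ distinct vertices~$u$. The Vandermonde matrix of these vertices is invertible, so there is a unique $\pi$ with $a_u=\sum_ju^{j-1}\pi_j$ at all of them. If $\beta\in\Sigma_z$ is compatible with all the $a_u$, then the same invertibility gives $\beta_j=M_z\pi_j$ for every~$j$. Thus $\pi$ passes $T_z$, which happens for at most $3n$ elements~$z$.
\end{proof}

Let $\Sigma$ be the set of all values. Put $\Lambda=\lceil5n/h\rceil$, $s=2\Lambda$, and $k=sQ^2$. We identify the machines with the triples in $[s]\times[Q]\times[Q]$.

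\begin{claim}\label{cl-code}
In time $2^{O(k)}$ one can assign a word $(a[1],\dots,a[s])\in[Q]^s$ to each $a\in\Sigma$ so that the sets
\[
D(a,\beta)=\{(i,a[i],\beta[i]):i\in[s]\}
\]
have the following property. For any $2Q^2$ distinct values $a_1,\beta_1,\dots,a_{Q^2},\beta_{Q^2}$, the union of the sets $D(a_j,\beta_j)$ has more than $k/8$ elements.
\end{claim}

\begin{proof}
Choose all symbols independently and uniformly. Fix a sequence of $2Q^2$ distinct values and a set $X$ of at most $k/8$ machines. Let $x_i$ be the density of $X$ in $\{i\}\times[Q]^2$. The probability that $X$ contains all the sets $D(a_j,\beta_j)$ is
\[
\prod_{i\in[s]}x_i^{Q^2}\leq8^{-sQ^2}=2^{-3k},
\]
by the AM--GM inequality. There are at most $2^{2\Lambda Q^2}=2^k$ sequences and at most $2^k$ sets~$X$, so the expected number of such events is less than one. Fix the symbols one at a time without increasing the conditional expectation. Each conditional probability is a product of $k$ explicit fractions, so this takes time $2^{O(k)}$.
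\end{proof}

We now construct the instance. Its sources are the vertices of $U\cup W$, with $p=0$ on all machines. Set $q(u)=|W|$ for $u\in U$ and $q(z)=\tau$ for $z\in W$, and let $r=2\tau|W|(sQ-1)$. Call a set $X$ of machines \emph{deficient} for $(u,z)$ if it contains no set $D(a,\beta)$ with $a\in\Sigma_u$ and $\beta\in\Sigma_z$ compatible. For each pair $(u,z)$ and each set $X$ deficient for it, add a sink with inneighbors $u$ and~$z$. This sink has $q=1$, and it has $p=\rho r+1$ on $X$ and $p=0$ elsewhere.

The construction takes time $2^{O(k)}$. The bags consisting of $U$, one vertex $z\in W$, and one outneighbor of $z$, grouped by $z$, form a path decomposition of width $t=\tau+1$. We show that the optimum is at most $r$ if $\varphi$ is satisfiable, and exceeds $\rho r$ otherwise.

$(\Rightarrow)$ Choose values $a_u$ and $\beta_z$ as in Claim~\ref{cl-game}(i). Let $S_u$ consist of all triples $(i,a_u[i],\cdot)$, and let $S_z$ consist of all triples $(i,\cdot,\beta_z[i])$. Each of these sets has $sQ$ elements, and $S_u\cap S_z=D(a_u,\beta_z)$. Put each source $v$ on a machine of $S_v$. Put the sink for $(u,z)$ and $X$ on a machine of $D(a_u,\beta_z)\setminus X$, which is nonempty because $X$ is deficient. The energy is at most~$r$.

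$(\Leftarrow)$ Suppose that $f$ has energy at most $\rho r$. For a source $v$, let $S_v=f(N^+(v)\cup\{v\})$. The set $S_u\cap S_z$ is not deficient for $(u,z)$. Otherwise, the sink created for this set would run on one of its machines, at a cost above $\rho r$. So for every pair $(u,z)$ we can fix compatible values $a_{uz}\in\Sigma_u$ and $\beta_{uz}\in\Sigma_z$ with $D(a_{uz},\beta_{uz})\subseteq S_u\cap S_z$. We say that $u$ \emph{uses} $a_{uz}$ and that $z$ uses $\beta_{uz}$.

A source $v$ with $|S_v|\leq k/8$ uses fewer than $Q^2$ values. Indeed, suppose that it uses distinct values in $Q^2$ pairs. The values used by its partners in these pairs are distinct too, since the partners have disjoint value sets. This contradicts Claim~\ref{cl-code}.

The total energy of the sources is $\sum_{(u,z)}(|S_u|+|S_z|-2)$. Hence the average of $|S_u|+|S_z|$ over all pairs is at most $2\rho sQ=k/16$. Call a pair \emph{good} if $|S_u|+|S_z|\leq k/8$. At least half of the pairs are good. It follows that at least $|W|/3$ vertices $z$ lie in at least $\tau/4=hQ^2$ good pairs each.

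Each such $z$ uses one and the same value in $h$ good pairs. This value is compatible with $h$ values used by distinct vertices $u\in U$ with $|S_u|\leq k/8$. Altogether, there are at most $(\tau Q^2)^h$ possible sets of $h$ such values. If $\varphi$ were unsatisfiable, Claim~\ref{cl-game}(ii) would give
\[
n^2/3\leq|W|/3\leq3n(\tau Q^2)^h,
\]
which is false for large~$n$.

A $\rho$-approximation therefore decides $\varphi$. We have $k\leq12Q^2n/h$ and $t\leq5hQ^2$, so $kt\leq60\cdot32^4\rho^4n$. Let $\delta=\eta/(120\cdot32^4)$, where $\eta$ is the constant of ETH. Since $F(t)$ is a constant, the reduction and the assumed algorithm together take time $2^{\eta n/2+O(Q^2n/h)}$. For large $n$, the constant hidden in the exponent does not depend on~$h$. A sufficiently large $h$ thus contradicts ETH.
\end{proof}

We turn to the upper bounds. The factor $1/2$ in the definition of $B(k,d)$ arises because a receiving machine needs to be remembered only if it runs at least two outneighbors.

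\begin{theorem}\label{thm-alg}
Let $k$ be part of the input. On DAGs of outdegree at most $d$, \esp{} can be solved in time $B(k,d)^{t+1}|I|^{O(1)}$. On all DAGs, for every integer $\rho\geq1$, the minimum energy can be approximated within a factor $\rho$ in time $(k2^{\lceil k/\rho\rceil})^{t+1}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Suppose that each vertex takes one of $N$ states, and that the objective is a sum of vertex and arc costs depending only on the states involved. The standard dynamic program, with one entry for each choice of states in a bag, minimizes this sum in time $N^{t+1}|I|^{O(1)}$~\cite{BB,book}.

For the exact algorithm, give $v$ a state $(i_v,A_v)$ with $A_v\subseteq[k]\setminus\{i_v\}$ and $|A_v|\leq\lfloor d/2\rfloor$. Charge $p(v,i_v)+q(v)|A_v|$ for $v$, and charge $q(v)$ for every arc $(v,u)$ with $i_u\notin A_v\cup\{i_v\}$. Under the assignment $f(v)=i_v$, every necessary transfer is charged at least once. The charge equals the energy if each $A_v$ consists of the machines other than $i_v$ that run at least two outneighbors of~$v$. There are at most $\lfloor d/2\rfloor$ such machines, so the two minima coincide.

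For the approximation, split the machines into $\lceil k/\rho\rceil$ groups of size at most~$\rho$. Let $A_v$ be any union of groups, and keep the same charges. The charge is still at least the energy. For an optimal assignment $f$, let $A_v$ be the union of the groups meeting $f(N^+(v))\setminus\{f(v)\}$. The charge is then at most $\rho$ times the optimum.
\end{proof}

\section{Size-Bounded Energy-Saving Partition of DAG with Two Machines}\label{sec-sb}
With two machines and no size bound, \esp{} reduces to a minimum cut computation~\cite{LCY}. With the size bound, NP-hardness was proved in~\cite{LCY} for three values of $q$, and the case of two values was left open. One value already suffices. The reduction below also bounds $\ell$ in terms of the clique size alone, whereas in the reduction of~\cite{LCY} it grows with the graph.

\begin{theorem}\label{thm-w1}
\sbp{} is NP-hard, and W[1]-hard with parameter $\ell$, even if $q\equiv1$ and $p$ takes two values.
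\end{theorem}

\begin{proof}
Let $(H,\kappa)$ be an instance of \textsc{Clique} with $\kappa\geq2$, put $\ell=\binom\kappa2$, and assume that $H$ has $m\geq\ell$ edges. Create a task for every vertex and every edge of $H$, with an arc from each vertex to each incident edge. Edge tasks have $p=\kappa+1$ on machine~$2$, and all other values of $p$ are zero. Let $q\equiv1$ and $r=(\kappa+1)(m-\ell)+\kappa$.

The budget forces at least $\ell$ edge tasks onto machine~$1$. The size bound then forces all other tasks onto machine~$2$. The energy of such an assignment is $(\kappa+1)(m-\ell)$ plus the number of vertices incident with the chosen edges. It is at most $r$ exactly when these edges form a clique on $\kappa$ vertices.
\end{proof}

For $k=2$, Claim~\ref{cl-gadget} can only reward a set of tasks for lying entirely on machine~$1$. This is enough to recognize an assignment if we know how many tasks lie there. In the next proof, the single size bound fixes many such numbers at once.

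\begin{theorem}\label{thm-sb}
\sbp{} can be solved in time $4^t|I|^{O(1)}$. Unless SETH fails, it cannot be solved in time $(4-\varepsilon)^t|I|^{O(1)}$ for any $0<\varepsilon<1$. The lower bound holds even if the decomposition is a path decomposition, $q\equiv1$, $p$ takes values in $\{0,1\}$, and the outdegree is at most two.
\end{theorem}

\begin{proof}
For $k=2$, the exact algorithm of Theorem~\ref{thm-alg} has at most four states per task. Recording also the number of processed tasks on machine~$1$ costs a polynomial factor. This proves the upper bound.

For the lower bound, let $\varphi$ be an instance of $w$-\textsc{SAT} with $n$ large, and let $\Gamma$ be an integer constant chosen at the end. Build the wires from the proof of Theorem~\ref{thm-seth} with $k=d=2$, so that $B=4$. This time, let $g$ be the least multiple of $4$ for which $b\geq n/\Gamma$. Then $g$ and $b$ are $O(n/\Gamma)$, and $\gamma\leq\Gamma$.

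Call the sets $Z_{c,j}$, $Y_{c,j}$, and $Y'_{c,j}$ \emph{blocks}, and list them as $P_1,\dots,P_N$. Each block has $g$ tasks, and $N=3m\gamma$ is bounded by a constant. Every scope is a union of blocks. An assignment of a union of blocks is \emph{balanced} if it puts exactly half of each of these blocks on machine~$1$. The four states correspond to the four placements of a center and one end. Hence an assignment with $L_{c,j}=R_{c,j}\in\C$ for all $c$ and $j$ is balanced.

For every condition and every balanced assignment $a$ of its scope that meets it, attach $r_0+1$ copies of the gadget of Claim~\ref{cl-gadget} to the tasks in $a^{-1}(1)$. A balanced assignment puts all these tasks on machine~$1$ exactly when it agrees with $a$ on the scope. Defining $r_1$ as before, we conclude that~\eqref{eq-ext} holds for all balanced assignments of the wires.

Let $n_0$ be the number of tasks created so far, and let $M=2n_0+|r_1|+1$. For each $j\in[N]$ and $x\in P_j$, add $M(g+1)^{j-1}$ \emph{ballast} tasks. Each is a source with the single outneighbor $x$, with $q=1$, with $p=0$ on machine~$1$, and with $p=1$ on machine~$2$. Let $2\Lambda^*$ be the number of ballast tasks, and set
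\[
\ell=\Lambda^*+n_0,\qquad r=\Lambda^*+r_1.
\]

$(\Rightarrow)$ If $\varphi$ is satisfiable, Claim~\ref{cl-wire} and~\eqref{eq-ext} give a balanced assignment of the wires with an extension to the gadgets of total energy at most $r_1$. Put each ballast task on the machine of its outneighbor. This adds $\Lambda^*$ tasks to machine~$1$ and adds $\Lambda^*$ to the energy, so both bounds hold.

$(\Leftarrow)$ Consider an assignment meeting both bounds. Let $n_j$ be the number of tasks of $P_j$ on machine~$1$. The number of ballast tasks whose outneighbor is on machine~$1$ is
\[
\Lambda=M\sum_{j\in[N]}n_j(g+1)^{j-1}.
\]
At least $\Lambda-\ell$ of them run on machine~$2$, with energy $2$ each. Every other ballast task has energy $1$ on either machine. So the ballast has energy at least
\[
2\Lambda^*-\Lambda+2\max\{0,\Lambda-\ell\}\ \geq\ \Lambda^*+|\Lambda-\Lambda^*|-2n_0.
\]
Both $\Lambda$ and $\Lambda^*$ are multiples of~$M$. If they differed, this energy would exceed~$r$. Thus $\Lambda=\Lambda^*$, and uniqueness of representation in base $g+1$ gives $n_j=g/2$ for all~$j$. The assignment of the wires is therefore balanced. The ballast has energy at least $\Lambda^*$, so the other tasks have energy at most $r_1$. By~\eqref{eq-ext} and Claim~\ref{cl-wire}, $\varphi$ is satisfiable.

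Each ballast task can be added to a new copy of an original bag, so~\eqref{eq-time} still holds. Each scope has $O(wg)$ tasks and $N$ is bounded, so the instance is constructed in time $2^{O(wn/\Gamma)}n^{O(1)}$. The assumed algorithm would thus decide $\varphi$ in time $2^{(1-\delta)n+O(wn/\Gamma)}n^{O(1)}$, where the constant in $O(wn/\Gamma)$ does not depend on~$\Gamma$. For large $\Gamma$, this is at most $2^{(1-\delta/2)n}n^{O(1)}$. As $\delta$ does not depend on $w$, SETH fails.
\end{proof}

\section{Conclusion}
Under SETH, paying once per receiving machine raises the optimal base for treewidth from $k$ to $k2^{k-1}$ when $k\geq3$, and to $B(k,d)$ under an outdegree bound $d\geq2$. With two machines and a size bound, the base is~$4$. Under ETH, the exponent remains proportional to $kt$ for every fixed approximation ratio.

We leave two questions open. The first is the dependence of that exponent on the ratio: our bounds on the coefficient of $kt$ are $\Omega(1/\rho^4)$ and, for large $k$, $O(1/\rho)$. The second is whether Theorem~\ref{thm-apx} holds with $q\equiv1$, since its proof uses transfer costs of very different sizes.

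\end{document}
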